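\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\Usm}{\mathfrak{U}_{\mathrm{sm}}}
\newcommand{\Ussm}{\mathfrak{U}_{\mathrm{ssm}}}
\newcommand{\Ussmb}{\widetilde{\mathfrak{U}}_{\mathrm{ssm}}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Lg}{\widetilde{\mathcal{L}}}
\newcommand{\cI}{\widetilde{\mathcal{I}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
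\newcommand{\rc}{\mathscr{R}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\Vo}{\mathscr{V}_{\circ}}
\newcommand{\Bo}{\mathscr{B}_{\circ}}
\newcommand{\Sob}{\mathscr{W}}
\newcommand{\Sobl}{\mathscr{W}_{\mathrm{loc}}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\so}{\mathfrak{o}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\hit}{\breve{\tau}}

\begin{document}

\title[The ergodic HJB equation with compound Poisson jumps]
{A short proof of the ergodic HJB theorem\\
for diffusions with compound Poisson jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Arapostathis, Pang and Zheng on ergodic
control of nondegenerate diffusions with compound Poisson jumps and controlled
drift. The hypotheses are theirs: the running cost is coercive on part of the state
space, a Lyapunov function decreases under all controls on the rest and grows at a
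rate bounded by the cost elsewhere, and one stationary Markov control satisfies a
Foster--Lyapunov inequality for the cost.

We obtain convergence of the vanishing discount scheme, uniqueness for the
Hamilton--Jacobi--Bellman (HJB) equation in their class of solutions, the
stochastic representation of the solution, and the characterization of optimal
stationary Markov controls. The proof is built on one estimate, which bounds the
time spent in a ball in terms of the time spent in any set of positive measure. It
uses no Harnack inequality and no invariant measures, and it yields the existence
of an optimal control instead of requiring it.
\end{abstract}

\subjclass[2020]{Primary: 93E20, 35Q93. Secondary: 60J60, 60J76}
\keywords{controlled jump diffusions, ergodic control, HJB equation,
vanishing discount, occupation times}

\maketitle

\section{Introduction}

Ergodic control of jump diffusions in $\Rd$ was treated in \cite{MR} under a
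stability condition imposed on all controls, and in \cite{ACPZ} for finite L\'evy
measures and near-monotone running costs. Limits of many-server queueing networks
often satisfy neither condition. To cover them, Arapostathis, Pang and Zheng
\cite{APZ} combine the structural hypothesis of \cite{ABP} with a Foster--Lyapunov
inequality for a single control (Assumptions~\ref{A1} and~\ref{A2} below). Their
main result, \cite[Theorem~5.2]{APZ}, states that the normalized discounted value
functions converge to a solution of the ergodic HJB equation. It also states that
this solution is unique under a growth condition on its negative part, has a
hitting time representation, and determines the optimal stable Markov controls.
In this paper we prove all of these assertions, under the same hypotheses, by a
shorter argument (Theorem~\ref{Tmain}).

The difficulty is that the generator need not have the Harnack property
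\cite[Section~1]{ACPZ}. The proof in \cite{APZ} first constructs an optimal control
by convex analysis on ergodic occupation measures, with perturbed costs. It then
bounds the oscillation of the discounted value functions through a case analysis.
This uses the local maximum principle, the weak Harnack inequality, the Harnack
inequality for the local part of the generator, and an estimate from \cite{AGM},
and it is completed by the proof of \cite[Theorem~3.3]{ACPZ}. The identification of
the ergodic constant and the verification of optimality draw on further results
of \cite{ACPZ,ABP,ABG}.

We replace these steps by one estimate. Under any stationary Markov control, the
expected time spent in a ball $B$ is at most a constant times one plus the expected
time spent in a given set $S$ of positive measure (Lemma~\ref{Locc}). To prove it,
we square the solution of a linear Dirichlet problem without jumps. The estimate is
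used three times.
\begin{itemize}
\item With $S$ a small ball, it bounds the discounted value function by its
supremum on $S$. The interior gradient estimate bounds that supremum by half of the
norm being estimated, and this gives the oscillation bound.
\item With $S$ an arbitrary ball, it shows that minimizing controls are positive
recurrent. Uniqueness and the stochastic representation then follow from one pair
of inequalities.
\item With $S$ a set on which a control fails to minimize, it shows that this
control is not optimal.
\end{itemize}
Besides well-posedness of the state equation and measurable selection, the only
results we quote are the It\^o--Krylov formula and four classical facts about
elliptic equations in a ball. They are stated in Section~\ref{S3}.

Several ingredients come from earlier work. The vanishing discount scheme and the
hitting time inequalities follow \cite[Chapter~3]{ABG}. Inequality \eqref{Eh} is a
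variant of \cite[Lemma~3.3]{ABP}, and adding a small multiple of the Lyapunov
function to obtain a lower bound is taken from \cite[Lemma~5.1]{APZ}.
Lemmas~\ref{Lsup} and~\ref{Locc} are counterparts of the comparison theorem and of
a familiar property of petite sets for Markov chains \cite[Chapters~11 and~14]{MT}.
Identifying the ergodic constant by an Abelian inequality is standard for Markov
decision processes \cite{Sen}. Oscillation bounds without a Harnack inequality are
also known. The usual method, going back at least to \cite{AL}, divides by the
oscillation, passes to a limit, and applies the strong maximum principle to reach a
contradiction. For ergodic problems in $\Rd$ see \cite{BC,BT}, and especially
Biswas and Khan \cite{BK}, who treat nonlocal and mixed operators under a Lyapunov
condition imposed on all controls. Our bound is direct and needs no limiting
equation. What we contribute is the reduction of the whole theorem, including
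verification, to Lemma~\ref{Locc}.

We do not revisit the other results of \cite{APZ}, which concern existence of an
optimal control without Assumption~\ref{A2}, higher regularity, pathwise optimality
and spatial truncation.

\subsection{Organization of the paper}
Section~\ref{S2} describes the model and the hypotheses. Section~\ref{S3} lists the
quoted facts and proves the occupation time estimate. Section~\ref{S4} treats the
discounted and ergodic HJB equations.

\subsection{Notation}
Balls are open, $B_r(z)$ has center $z$ and radius $r$, and $B_r:=B_r(0)$.
For the state process $X$ and a ball $S$ we set
\[
\tau_n:=\inf\{t>0\colon X_t\notin B_n\},\qquad
\hit(S):=\inf\{t>0\colon X_t\in S\},\qquad \hit_r:=\hit(B_r).
\]
A term evaluated at a stopping time $\tau$ is zero on $\{\tau=\infty\}$.
Sobolev spaces are written $\Sob^{2,p}$, with $p<\infty$, and their elements are
taken continuous when $p\ge d$. A function is \emph{coercive} if it tends to
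$\infty$ as $|x|\to\infty$. We write $f^-:=\max(-f,0)$, and $f\in\so(g)$ if
$|f|/(1+g)\to0$ as $|x|\to\infty$. If $f$ and $g\ge0$ are continuous and $g$ is
coercive, then $f^-\in\so(g)$ exactly when $f+\delta g$ is bounded below for every
$\delta>0$. Repeated indices are summed.

\section{The model and assumptions}\label{S2}

The state process solves
\begin{equation}\label{Esde}
\D X_t=b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t+\D L_t,\qquad X_0=x\in\Rd .
\end{equation}
Here $W$ is a $d$-dimensional Wiener process, and $L$ is an independent compensated
compound Poisson process. Its L\'evy measure $\nu$ has finite mass $\bnu$ and finite
second moment. Controls take values in a compact metrizable space $\Act$. The drift
$b$ is continuous, and locally Lipschitz in $x$ uniformly in $u$. The matrix
$\sigma$ is locally Lipschitz and nonsingular, and $b$ and $\sigma$ grow at most
linearly.

The class $\Uadm$ of admissible controls consists of the jointly measurable,
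non-anticipative $\Act$-valued processes. The class $\Usm$ of stationary Markov
controls consists of the Borel maps $v\colon\Rd\to\Act$, acting through
$U_t=v(X_t)$. In both cases \eqref{Esde} has a unique, nonexplosive strong solution
\cite{GS,GK}; for $v\in\Usm$ it is constructed between successive jumps. We denote
its expectation by $\Exp^U_x$ or $\Exp^v_x$, and we take the filtration right
continuous. We call $v\in\Usm$ \emph{stable}, and write $v\in\Ussm$, if the process
is positive recurrent, that is, $\Exp_x^v[\hit(S)]<\infty$ for every $x$ and every
ball $S$.

Let $a:=\frac12\sigma\sigma^{\mathsf T}$, and let
$\tilde b:=b-\int y\,\nu(\D y)$ be the drift between jumps. The generator is
$\Ag_u=\Lg_u+\cI$, where
\[
\Lg_u\varphi(x):=a^{ij}(x)\partial_{ij}\varphi(x)
+\tilde b^i(x,u)\partial_i\varphi(x)-\bnu\varphi(x),\qquad
\cI\varphi(x):=\int_{\Rd}\varphi(x+y)\,\nu(\D y).
\]
A subscript $v\in\Usm$ means that $u$ is replaced by $v(x)$. Note that $\Ag_u$
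annihilates constants, and that $\Lg_u\varphi\le\Ag_u\varphi$ when $\varphi\ge0$
on $\Rd$.

\subsection{The ergodic control problem}
The running cost $\rc\colon\Rd\times\Act\to[0,\infty)$ is continuous, and locally
Lipschitz in $x$ uniformly in $u$. Set
\[
\varrho_U(x):=\limsup_{T\to\infty}\frac1T\,
\Exp_x^U\int_0^T\rc(X_t,U_t)\,\D t,\qquad
\varrho_*(x):=\inf_{U\in\Uadm}\varrho_U(x).
\]
A control $U$ is \emph{optimal} if $\varrho_U\equiv\varrho_*$. The following are
Assumptions~2.1 and~2.2 of \cite{APZ}.

\begin{assumption}\label{A1}
There are an open set $\cK\subset\Rd$, a ball $\Bo$, and coercive nonnegative
functions $\Vo\in\Cc^2(\Rd)$ and $F\in\Cc(\Rd\times\Act)$, such that
$\min_u\rc(x,u)\to\infty$ as $|x|\to\infty$ within $\cK$, and
\[
\Ag_u\Vo\le\Ind_{\Bo}-F\quad\text{on }\cK^c\times\Act,\qquad
\Ag_u\Vo\le\Ind_{\Bo}+\rc\quad\text{on }\cK\times\Act .
\]
\end{assumption}

\begin{assumption}\label{A2}
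There are $\hat v\in\Ussm$, $\hat\kappa>0$, and a coercive nonnegative
$\sV\in\Cc^2(\Rd)$ with
\begin{equation}\label{EV}
\Ag_{\hat v}\sV\le\hat\kappa\Ind_{\Bo}-\rc_{\hat v}\quad\text{on }\Rd .
\end{equation}
\end{assumption}

Both assumptions are in force from now on. Let $h:=\min_u\rc(\cdot,u)$ on $\cK$ and
$h:=\min_uF(\cdot,u)$ on $\cK^c$. Then $h$ is Borel, nonnegative and coercive, and
\begin{equation}\label{Eh}
\Ag_u\Vo\le1+2\rc-h\quad\text{on }\Rd\times\Act .
\end{equation}
This inequality is all that we use from Assumption~\ref{A1}. Put $G:=1+\Vo+\sV$.
Since $\Vo$ and $\sV$ are $\Cc^2$, \eqref{EV} and \eqref{Eh} show that $\cI G$ is
locally bounded.

Define the HJB operator $\cH$ and the gap $\Gamma_u$ by
\begin{align*}
\cH\varphi&:=\min_{u\in\Act}\,\bigl[\Ag_u\varphi+\rc(\cdot,u)\bigr],\\
\Gamma_u\varphi&:=\tilde b(\cdot,u)\cdot\nabla\varphi+\rc(\cdot,u)
-\min_{u'\in\Act}\,\bigl[\tilde b(\cdot,u')\cdot\nabla\varphi+\rc(\cdot,u')\bigr].
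\end{align*}
Thus $\Gamma_u\varphi\ge0$ and
$\Ag_u\varphi+\rc(\cdot,u)=\cH\varphi+\Gamma_u\varphi$. We call $v\in\Usm$ a
\emph{selector} for $\varphi$ if $\Gamma_v\varphi=0$ a.e. Selectors exist by the
measurable maximum theorem \cite[Theorem~18.19]{AB}, because the expression being
minimized is Borel in $x$ and continuous in $u$.

\section{An occupation time estimate}\label{S3}

We quote the following facts. In them, $v\in\Usm$, $p\in(1,\infty)$, and $D$ is a
ball.

\begin{itemize}
\item[(F1)] \emph{It\^o--Krylov formula.} Let
$\varphi\in\Cc_b(\Rd)\cap\Sob^{2,d}(B_n)$, $x\in B_n$, $U\in\Uadm$ and
$\alpha\ge0$, and let $\tau\le\tau_n$ be a bounded stopping time. Then
\[
\Exp_x^U\bigl[\E^{-\alpha\tau}\varphi(X_\tau)\bigr]=\varphi(x)
+\Exp_x^U\int_0^\tau\E^{-\alpha t}(\Ag_{U_t}\varphi-\alpha\varphi)(X_t)\,\D t ,
\]
and $X$ spends no time in Lebesgue null sets. Indeed, Krylov's estimate
\cite[Section~2.2]{Kry}, applied between successive jumps, gives
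\[
\Exp_x^U\int_0^{T\wedge\tau_n}|f(X_t)|\,\D t\le C_n(1+\bnu T)\|f\|_{L^d(B_n)},
\]
and one approximates $\varphi$ by smooth functions, boundedly pointwise and in
$\Sob^{2,d}(B_n)$.

\item[(F2)] \emph{Interior estimate} \cite[Theorem~9.11]{GT}. For
$\varphi\in\Sob^{2,p}(B_{2r})$,
\[
\|\varphi\|_{\Sob^{2,p}(B_r)}\le
C_{r,p}\bigl(\|\varphi\|_{L^p(B_{2r})}+\|\Lg_v\varphi\|_{L^p(B_{2r})}\bigr),
\]
with $C_{r,p}$ independent of $v$.

\item[(F3)] \emph{Linear Dirichlet problem} \cite[Theorem~9.15]{GT}. For
$f\in L^p(D)$ there is $w\in\Sob^{2,p}(D)\cap\Sob^{1,p}_0(D)$ with $\Lg_vw-w=f$
a.e.\ in $D$.

\item[(F4)] \emph{Strong maximum principle} \cite[Theorem~9.6]{GT}. Let
$\varphi\in\Sobl^{2,d}(D)$ satisfy $\Lg_v\varphi-c\varphi\le0$ a.e., with a constant
$c\ge0$. If $\varphi$ attains a nonpositive minimum in $D$, then it is constant.

\item[(F5)] \emph{Discounted Dirichlet problem}
\cite[Chapter~3, Theorem~2.3 and Remark~2.3]{BL}. For $\alpha>0$ and
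$n\in\mathbb N$ there is $\psi_n\in\Cc(\Rd)$ that vanishes outside $B_n$, lies in
$\Sob^{2,p}(B_n)$ for all $p$, and satisfies $\cH\psi_n=\alpha\psi_n$ a.e.\ in
$B_n$. (This reduces to the equation without jumps: freezing $\cI\psi_n$ defines a
contraction of ratio $\bnu/(\bnu+\alpha)$ in the supremum norm.)
\end{itemize}

The first two lemmas put (F1) and (F2) in the form in which we need them.

\begin{lemma}\label{Lsup}
Let $v\in\Usm$ and $\alpha\ge0$. Suppose that $\varphi\in\Sobl^{2,d}(\Rd)$ and the
Borel functions $f$ and $g$ are nonnegative, and that
$\Ag_v\varphi-\alpha\varphi\le g-f$ a.e. Then, for every $x$ and every stopping
time $\tau$,
\[
\Exp_x^v\Bigl[\E^{-\alpha\tau}\varphi(X_\tau)
+\int_0^\tau\E^{-\alpha t}f(X_t)\,\D t\Bigr]
\le\varphi(x)+\Exp_x^v\int_0^\tau\E^{-\alpha t}g(X_t)\,\D t .
\]
\end{lemma}

\begin{proof}
Take $\eta_n\in\Cc_c^\infty(\Rd)$ with $\Ind_{B_n}\le\eta_n\le1$. Since
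$\varphi\ge0$, we have $\Ag_v(\eta_n\varphi)\le\Ag_v\varphi$ in $B_n$. Apply (F1) to
$\eta_n\varphi$ at the time $\tau\wedge\tau_n\wedge n$, let $n\to\infty$, and use
Fatou's lemma.
\end{proof}

\begin{lemma}\label{Lcomp}
Let $M\ge0$.
\begin{itemize}
\item[(i)] For $r>0$ and $p>d$ there is $C=C(r,p)$ such that every
$\varphi\in\Cc(\Rd)\cap\Sob^{2,p}(B_{2r})$ with $|\varphi|\le MG$ satisfies
\[
\|\nabla\varphi\|_{L^\infty(B_r)}+\|\varphi\|_{\Sob^{2,p}(B_r)}
\le C\bigl(1+M+\|\cH\varphi\|_{L^\infty(B_{2r})}\bigr).
\]
\item[(ii)] Let $\varphi_n\in\Cc(\Rd)\cap\Sob^{2,p}(B_n)$ for all $p$, with
$|\varphi_n|\le MG$. Suppose that $\cH\varphi_n=\alpha_n\varphi_n+c_n$ a.e.\ in
$B_n$, where $(\alpha_n,c_n)\to(\alpha,c)$ in $\RR^2$. Then a subsequence converges
in $\Cc^{1,\gamma}$ on compact sets, for every $\gamma\in(0,1)$. The limit $\varphi$
lies in $\Sobl^{2,p}(\Rd)$ for all $p$, and $\cH\varphi=\alpha\varphi+c$ a.e.
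\end{itemize}
\end{lemma}

\begin{proof}
If $v$ is a selector for $\varphi$, then $\Lg_v\varphi=\cH\varphi-\rc_v-\cI\varphi$,
and $|\cI\varphi|\le M\,\cI G$. So (i) follows from (F2) and the Sobolev embedding.
By (i), a subsequence of $\varphi_n$ converges weakly in $\Sobl^{2,p}$ and locally
in $\Cc^{1,\gamma}$, for all $p$ and $\gamma$. In $\cH\varphi_n$, the second order
term converges weakly, and the terms of order one and zero converge locally
uniformly. The term $\cI\varphi_n$ converges pointwise and locally boundedly, by
dominated convergence. This gives (ii).
\end{proof}

The next lemma is the key estimate.

\begin{lemma}\label{Locc}
Let $v\in\Usm$, let $B$ be a ball, and let $S$ be a Borel set of positive Lebesgue
measure. There is $C=C(v,B,S)$ such that
\begin{equation}\label{Eocc}
\Exp_x^v\int_0^\tau\E^{-\alpha t}\Ind_B(X_t)\,\D t
\le C+C\,\Exp_x^v\int_0^\tau\E^{-\alpha t}\Ind_S(X_t)\,\D t
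\end{equation}
for all $x\in\Rd$, all $\alpha\ge0$, and all stopping times $\tau$. In particular,
if $S$ is a ball, then
\begin{equation}\label{Eocc0}
\Exp_x^v\int_0^{\hit(S)}\Ind_B(X_t)\,\D t\le C\qquad\forall\,x\in\Rd .
\end{equation}
\end{lemma}

\begin{proof}
Choose a ball $D\supset\bar B$ that meets $S$ in a set of positive measure, and fix
$p>d$. By (F3) there is $w\in\Sob^{2,p}(D)\subset\Cc^1(\bar D)$ with
\[
\Lg_vw-w=-\Ind_S\quad\text{in }D,\qquad w=0\quad\text{on }\partial D .
\]
Since $w\not\equiv0$, (F4) gives $w>0$ in $D$. Extend $w$ by zero. Both $w^2$ and
its gradient vanish on $\partial D$, so $w^2\in\Sob^{2,p}(\Rd)$. Almost everywhere
in $D$,
\[
\Ag_v(w^2)\ge\Lg_v(w^2)=2w\,\Lg_vw+2a^{ij}\partial_iw\,\partial_jw+\bnu w^2
\ge2w^2-2w\Ind_S .
\]
Outside $\bar D$ we have $\Ag_v(w^2)=\cI(w^2)\ge0$. Hence the bounded nonnegative
function $\varphi:=\|w\|_\infty^2-w^2$ satisfies
\[
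\Ag_v\varphi-\alpha\varphi\le2\|w\|_\infty\Ind_S
-2\bigl(\min\nolimits_{\bar B}w\bigr)^2\Ind_B\quad\text{a.e.\ in }\Rd ,
\]
and Lemma~\ref{Lsup} gives \eqref{Eocc}. For \eqref{Eocc0}, take $\alpha=0$ and
$\tau=\hit(S)$.
\end{proof}

\section{The HJB equations}\label{S4}

For $\alpha\in(0,1)$ let
\[
J_\alpha^U(x):=\Exp_x^U\int_0^\infty\E^{-\alpha t}\rc(X_t,U_t)\,\D t,\qquad
V_\alpha:=\inf_{U\in\Uadm}J_\alpha^U,\qquad
\widetilde V_\alpha:=V_\alpha-V_\alpha(0).
\]
We begin with the discounted problem. The construction is the usual one, but we
keep the gap term in the dynamic programming inequality.

\begin{lemma}\label{Ldisc}
The function $V_\alpha$ lies in $\Sobl^{2,p}(\Rd)$ for all $p$, and
\begin{equation}\label{Edisc}
\cH V_\alpha=\alpha V_\alpha\ \text{ a.e.},\qquad
0\le V_\alpha\le\hat\kappa/\alpha+\sV .
\end{equation}
It is the minimal nonnegative solution of this equation in $\Sobl^{2,d}(\Rd)$. For
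every $v\in\Usm$, every $x$, and every stopping time $\tau$,
\begin{equation}\label{EDP}
V_\alpha(x)+\Exp_x^v\int_0^\tau\E^{-\alpha t}\,\Gamma_vV_\alpha(X_t)\,\D t
\le\Exp_x^v\Bigl[\int_0^\tau\E^{-\alpha t}\rc_v(X_t)\,\D t
+\E^{-\alpha\tau}V_\alpha(X_\tau)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{Lsup} and \eqref{EV} give
$V_\alpha\le J_\alpha^{\hat v}\le\hat\kappa/\alpha+\sV$. Let $\psi_n$ be as in (F5),
let $x\in B_n$ and $U\in\Uadm$, and put $\theta:=\tau\wedge\tau_n$. Apply (F1) at
$\theta\wedge T$ and let $T\to\infty$. Since $\psi_n$, $\nabla\psi_n$ and $\rc$ are
bounded on $B_n$, we obtain
\begin{equation}\label{Epsi}
\psi_n(x)+\Exp_x^U\int_0^\theta\E^{-\alpha t}\,\Gamma_{U_t}\psi_n(X_t)\,\D t
=\Exp_x^U\Bigl[\int_0^\theta\E^{-\alpha t}\rc(X_t,U_t)\,\D t
+\E^{-\alpha\theta}\psi_n(X_\theta)\Bigr].
\end{equation}
The last term vanishes on $\{\tau_n\le\tau\}$. Take $\tau=\infty$. An arbitrary $U$
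gives $\psi_n\le V_\alpha$, and a selector for $\psi_n$ gives $\psi_n\ge0$. By
Lemma~\ref{Lcomp}, a subsequence of $\psi_n$ converges locally in $\Cc^1$ to a
solution of $\cH\psi=\alpha\psi$ with $0\le\psi\le V_\alpha$.

On the other hand, if $V\in\Sobl^{2,d}(\Rd)$ is any nonnegative solution and $v$ is
a selector for it, then Lemma~\ref{Lsup} gives $V\ge J_\alpha^v\ge V_\alpha$. Hence
$\psi=V_\alpha$, and this solution is minimal. Finally,
$\E^{-\alpha\theta}\psi_n(X_\theta)\le\E^{-\alpha\tau}V_\alpha(X_\tau)$, so
\eqref{EDP} follows from \eqref{Epsi} by Fatou's lemma.
\end{proof}

Next we bound $\widetilde V_\alpha$ uniformly in $\alpha$.

\begin{lemma}\label{Lbound}
There are constants $C$ and $C_\delta$, $\delta\in(0,\frac12]$, such that
\begin{equation}\label{Ebound}
-C_\delta-\delta\Vo\le\widetilde V_\alpha\le C+\sV\quad\text{on }\Rd,
\qquad\forall\,\alpha\in(0,1).
\end{equation}
\end{lemma}

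\begin{proof}
\emph{Step 1: location of the minimum.} Let
$c_0:=\hat\kappa+\sV(0)+\Vo(0)$, and choose $r_\delta$ so that $\delta h\ge c_0+2$
outside $B_{r_\delta}$. The coercive function $\Phi:=V_\alpha+\delta\Vo$ attains its
minimum at some point $z$, and $\alpha V_\alpha(z)\le\alpha\Phi(0)\le c_0$ by
\eqref{Edisc}. Suppose that $|z|>r_\delta$, and let $v$ be a selector for
$V_\alpha$. On a small ball about $z$ we have $\alpha V_\alpha<c_0+1$, and so, by
\eqref{Eh},
\[
\Lg_v\bigl(\Phi-\Phi(z)\bigr)\le\Ag_v\Phi
\le\alpha V_\alpha+\delta-(1-2\delta)\rc_v-\delta h<0\quad\text{a.e.}
\]
By (F4), $\Phi\equiv\Phi(z)$ on this ball, which contradicts the strict inequality.
Therefore
\begin{equation}\label{Elow}
V_\alpha\ge V_\alpha(z)-\delta\Vo\quad\text{on }\Rd,
\qquad\text{for some }z=z(\alpha,\delta)\in\bar B_{r_\delta}.
\end{equation}

\emph{Step 2: comparison with an arbitrary ball $S$.} Use \eqref{EDP} with $\hat v$
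and $\tau=\hit(S)$, then Lemma~\ref{Lsup} for \eqref{EV}, and then \eqref{Eocc0}
with $B=\Bo$. This gives
\begin{equation}\label{Eup}
V_\alpha(x)-\sup_SV_\alpha
\le\Exp_x^{\hat v}\int_0^{\hit(S)}\rc_{\hat v}(X_t)\,\D t\le\sV(x)+C_S ,
\end{equation}
where $C_S$ does not depend on $\alpha$ or $x$.

\emph{Step 3: absorption.} Take $z$ from \eqref{Elow} with $\delta=\frac12$, write
$r:=r_{1/2}$, and put
\[
\varphi:=V_\alpha-V_\alpha(z),\qquad M:=\sup_{\Rd}\,|\varphi|/G .
\]
By \eqref{Edisc}, $M<\infty$ and
$0\le\cH\varphi=\alpha V_\alpha\le\hat\kappa+\sV$. So Lemma~\ref{Lcomp}(i) provides
$C_1\ge1$, independent of $\alpha$, with $|\nabla\varphi|\le C_1(1+M)$ on $B_{r+1}$.
Cover $\bar B_r$ by finitely many balls $S$ of diameter $1/(2C_1)$ centered in
$\bar B_r$, and let $C_2$ be the largest of their constants $C_S$. The cover, and
hence $C_2$, does not depend on $\alpha$. One of these balls contains $z$, and on it
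$\varphi\le\frac12(1+M)$. Thus \eqref{Elow} and \eqref{Eup} yield
\[
-\tfrac12\Vo\le\varphi\le\tfrac12(1+M)+C_2+\sV\quad\text{on }\Rd .
\]
Dividing by $G$, we get $M\le\frac12(1+M)+C_2+1$, that is, $M\le2C_2+3$.

Since $\widetilde V_\alpha=\varphi-\varphi(0)$, the upper bound in \eqref{Ebound}
follows, and $\widetilde V_\alpha$ is bounded on each ball uniformly in $\alpha$.
The lower bound now follows from \eqref{Elow}.
\end{proof}

The last lemma is a verification result for functions that may be unbounded below.

\begin{lemma}\label{Lver}
Let $V\in\Sobl^{2,d}(\Rd)$ with $V^-\in\so(\Vo)$. Suppose that
$\cH V\le\varrho$ a.e.\ for some $\varrho\in\RR$, and let $v$ be a selector for $V$.
Then $v\in\Ussm$, and for every $x$ and every ball $S$,
\begin{equation}\label{Ever}
\varrho_v(x)\le\varrho,\qquad
\Exp_x^v\int_0^{\hit(S)}\bigl(\rc_v(X_t)-\varrho\bigr)\,\D t\le V(x)-\inf_SV .
\end{equation}
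\end{lemma}

\begin{proof}
For $\delta\in(0,\frac12)$ the function $\Phi:=V+\delta\Vo$ is bounded below, and
by \eqref{Eh},
\begin{equation}\label{EPhi}
\Ag_v\Phi\le\varrho+\delta-(1-2\delta)\rc_v-\delta h\quad\text{a.e.}
\end{equation}
As $h$ is coercive, there is a ball $B$ with
$\Ag_v\Phi\le(|\varrho|+2)\Ind_B-1$ a.e. Lemma~\ref{Lsup}, applied to
$\Phi-\inf\Phi$, and \eqref{Eocc0} then give
\[
\Exp_x^v[\hit(S)]\le\Phi(x)-\inf\Phi+(|\varrho|+2)\,C(v,B,S)<\infty .
\]
Thus $v\in\Ussm$. For any stopping time $\tau$ with finite mean, Lemma~\ref{Lsup}
and \eqref{EPhi} also give
\[
\Exp_x^v[\Phi(X_\tau)]+(1-2\delta)\,\Exp_x^v\int_0^\tau\rc_v(X_t)\,\D t
\le\Phi(x)+(\varrho+\delta)\,\Exp_x^v[\tau].
\]
Take $\tau=T$, divide by $T$, and let $T\to\infty$ and then $\delta\searrow0$. This
is the first inequality in \eqref{Ever}. For the second, take $\tau=\hit(S)$, note
that $\Phi(X_\tau)\ge\inf_SV$, and let $\delta\searrow0$.
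\end{proof}

We can now prove the main theorem. It contains \cite[Theorem~5.2]{APZ}. Part (b)
does not presuppose that the control is stable, and part (c) allows supersolutions.

\begin{theorem}\label{Tmain}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold. Then $\varrho_*$ is a finite
constant, and the following are true.
\begin{itemize}
\item[(a)] As $\alpha\searrow0$, we have $\alpha V_\alpha(0)\to\varrho_*$, and
$\widetilde V_\alpha$ converges in $\Cc^{1,\gamma}$ on compact sets, for every
$\gamma\in(0,1)$. The limit $V_*$ lies in $\Sobl^{2,p}(\Rd)$ for all $p>1$, satisfies
$V_*^-\in\so(\Vo)$, and solves
\begin{equation}\label{EHJB}
\min_{u\in\Act}\,\bigl[\Ag_uV_*(x)+\rc(x,u)\bigr]=\varrho_*
\quad\text{a.e.\ in }\Rd .
\end{equation}
\item[(b)] Every selector for $V_*$ is stable and optimal. Conversely, if
$v\in\Usm$ and $\varrho_v(x)=\varrho_*$ for some $x$, then $v$ is a selector for
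$V_*$.
\item[(c)] Let $V\in\Sobl^{2,d}(\Rd)$ satisfy $V(0)=0$, $V^-\in\so(\Vo)$, and
$\cH V\le\varrho$ a.e., for a constant $\varrho\le\varrho_*$. Then
$\varrho=\varrho_*$ and $V=V_*$. Moreover, with
$\Ussmb:=\{v\in\Ussm\colon\varrho_v<\infty\}$,
\begin{equation}\label{Erep}
V_*(x)=\lim_{r\searrow0}\,\inf_{v\in\Ussmb}\,
\Exp_x^v\int_0^{\hit_r}\bigl(\rc_v(X_t)-\varrho_*\bigr)\,\D t
\qquad\forall\,x\in\Rd .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a solution, and the optimal value.} We have
$\cH\widetilde V_\alpha=\alpha\widetilde V_\alpha+\alpha V_\alpha(0)$, and
$\alpha V_\alpha(0)$ is bounded by \eqref{Edisc}. By Lemmas~\ref{Lbound}
and~\ref{Lcomp}, every sequence $\alpha_n\searrow0$ has a subsequence along which
$\alpha V_\alpha(0)\to\bar\varrho$ and $\widetilde V_\alpha\to V_*$ in the sense of
(a), with $\cH V_*=\bar\varrho$. By \eqref{Ebound}, $V_*^-\in\so(\Vo)$. Fix such a
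subsequence. Along it, $\alpha V_\alpha(x)\to\bar\varrho$ for every $x$.

For $U\in\Uadm$, Fubini's theorem gives
\[
\alpha J_\alpha^U(x)=\alpha^2\int_0^\infty\E^{-\alpha T}\,
\Exp_x^U\Bigl[\int_0^T\rc(X_t,U_t)\,\D t\Bigr]\D T ,
\]
and hence the Abelian inequality
\begin{equation}\label{EAbel}
\limsup_{\alpha\searrow0}\,\alpha J_\alpha^U(x)\le\varrho_U(x).
\end{equation}
As $V_\alpha\le J^U_\alpha$, it follows that $\bar\varrho\le\varrho_*(x)$. By
Lemma~\ref{Lver}, any selector $v$ for $V_*$ is stable and has
$\varrho_v(x)\le\bar\varrho$. Therefore $\varrho_*\equiv\bar\varrho$, equation
\eqref{EHJB} holds, and every selector for $V_*$ is stable and optimal.

\emph{Step 2: representation and uniqueness.} Let $v\in\Ussm$, let $S$ be a ball,
and put $\tau:=\hit(S)$. Subtracting $V_\alpha(0)$ from \eqref{EDP} and using
$1-\E^{-\alpha\tau}=\alpha\int_0^\tau\E^{-\alpha t}\,\D t$, we get
\[
\widetilde V_\alpha(x)\le\Exp_x^v\Bigl[\int_0^\tau\E^{-\alpha t}
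\bigl(\rc_v(X_t)-\alpha V_\alpha(0)\bigr)\,\D t
+\E^{-\alpha\tau}\widetilde V_\alpha(X_\tau)\Bigr].
\]
Here $\Exp_x^v[\tau]<\infty$ and $X_\tau\in\bar S$. Passing to the limit along the
subsequence, by monotone and dominated convergence, we obtain
\begin{equation}\label{Esub}
V_*(x)-\sup_SV_*\le\Exp_x^v\int_0^{\hit(S)}\bigl(\rc_v(X_t)-\varrho_*\bigr)\,\D t
\qquad\forall\,v\in\Ussm .
\end{equation}
Take $S=B_r$. By \eqref{Esub}, and by \eqref{Ever} for $V_*$, the infimum in
\eqref{Erep} lies between $V_*(x)-\sup_{B_r}V_*$ and $V_*(x)-\inf_{B_r}V_*$. Since
$V_*(0)=0$, this proves \eqref{Erep}.

Now let $V$ and $\varrho$ be as in (c), and let $v$ be a selector for $V$. By
Lemma~\ref{Lver}, $v$ is stable and $\varrho_*\le\varrho_v\le\varrho$, so
$\varrho=\varrho_*$. Combine \eqref{Ever} and \eqref{Esub} with $S=B_r(z)$, and let
$r\searrow0$. We get
\[
V_*(x)-V_*(z)\le V(x)-V(z)\qquad\forall\,x,z\in\Rd .
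\]
Exchanging $x$ and $z$ shows that $V-V_*$ is constant, so $V=V_*$. In particular,
all the subsequential limits in Step~1 coincide. This proves (a) and (c).

\emph{Step 3: optimal controls are selectors.} By \eqref{EAbel}, it suffices to show
that $v\in\Usm$ is a selector for $V_*$ whenever
\begin{equation}\label{Eweak}
\liminf_{\alpha\searrow0}\,\alpha J_\alpha^v(x)\le\varrho_*\quad\text{for some }x .
\end{equation}
Define probability measures $m_\alpha$ on $\Rd$ by
$m_\alpha(f):=\alpha\,\Exp_x^v\int_0^\infty\E^{-\alpha t}f(X_t)\,\D t$. Since
$m_\alpha(\rc_v)=\alpha J_\alpha^v(x)\ge\alpha V_\alpha(x)\to\varrho_*$, we can let
$\alpha\searrow0$ along a sequence on which $m_\alpha(\rc_v)\to\varrho_*$.

If $v$ is not a selector, there are $\varepsilon>0$ and a bounded Borel set $S$ of
positive measure on which $\Gamma_vV_*\ge2\varepsilon$. As
$\nabla V_\alpha\to\nabla V_*$ locally uniformly, we have
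$\Gamma_vV_\alpha\ge\varepsilon\Ind_S$ for small $\alpha$. So \eqref{EDP} with
$\tau=\infty$ gives
\[
\varepsilon\,m_\alpha(S)\le m_\alpha(\rc_v)-\alpha V_\alpha(x)\longrightarrow0 .
\]
By \eqref{Eocc}, $m_\alpha(B)\le C\alpha+Cm_\alpha(S)\to0$ for every ball $B$.
Because $h$ is coercive, this forces $m_\alpha(h)\to\infty$. But Lemma~\ref{Lsup} and
\eqref{Eh} give
\[
m_\alpha(h)\le\alpha\Vo(x)+1+2m_\alpha(\rc_v),
\]
and the right-hand side is bounded. This contradiction proves (b).
\end{proof}

\begin{remark}
The theorem is insensitive to three conventions that vary in the literature.

(i) \emph{Relaxed controls}, which are allowed in \cite{APZ}, are covered by
replacing $\Act$ with the compact space of probability measures on $\Act$ and
averaging $b$, $\rc$ and $F$. This preserves the hypotheses and leaves $\cH$
unchanged.

(ii) The cost of a control $v$ with invariant probability measure $\mu$ is often
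defined as $\mu(\rc_v)$. Part (b) holds for this definition too. Indeed,
$\mu(\alpha J_\alpha^v)=\mu(\rc_v)$ by invariance, so Fatou's lemma gives
\[
\varrho_*\le\mu\bigl(\liminf\nolimits_{\alpha\searrow0}\alpha J_\alpha^v\bigr)
\le\mu(\rc_v).
\]
If $\mu(\rc_v)=\varrho_*$, then \eqref{Eweak} holds and $v$ is a selector.
Conversely, let $v$ be a selector. Invariance, the reverse Fatou lemma for the
bounded cost $\rc_v\wedge k$, and \eqref{EAbel} give
$\mu(\rc_v\wedge k)\le\varrho_*$ for every $k$. Hence $\mu(\rc_v)=\varrho_*$.

(iii) Finiteness of mean hitting times is the property of stable controls used in
the proof of \cite[Theorem~5.2]{APZ}. A weaker notion of stability would not lower
the infimum in \eqref{Erep}. Indeed, \eqref{Esub} at a point $x$ uses only that
$\Exp_x^v[\hit(S)]<\infty$. For the remaining controls, choose a ball $B$ outside
which $h\ge2\varrho_*+2$. Then \eqref{Eh}, Lemma~\ref{Lsup} and \eqref{Eocc0} give
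\[
2\,\Exp_x^v\int_0^{T\wedge\hit_r}\bigl(\rc_v(X_t)-\varrho_*\bigr)\,\D t
\ge\Exp_x^v[T\wedge\hit_r]-\Vo(x)-(2\varrho_*+2)\,C(v,B,B_r),
\]
which tends to $+\infty$ with $T$ when $\Exp_x^v[\hit_r]=\infty$.
\end{remark}

\end{document}
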